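# Near-quadratic size of $p$-norm transport partitions in three dimensions, for polynomially bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of faces, edges and vertices of a semi-discrete optimal transport partition of the unit cube in $\mathbb R^3$, when the ground cost is a $p$-norm with $1<p<\infty$. For $n$ targets in the cube and a partition in general position, this number is $O(n^{2+\varepsilon}\log^8(10/\gamma))$, where $\gamma/2$ is the least distance from a target to the boundary of its region in $\mathbb R^3$. The bound is $O(n^{2+\varepsilon})$ if the source density, the reciprocal masses and the reciprocal distances between targets are at most polynomial in $n$. The exponent $2$ cannot be lowered. The result also covers the part of an $\ell_p$ Voronoi diagram inside the cube. For $p\ne2$, the best earlier bound we know is $O(n^{3+\varepsilon})$.

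## 1. Introduction

We study how complicated the solution of a semi-discrete transport problem can be in three dimensions. The solution is a partition of the domain, with one region for each target point. Dieci and Walsh [1] compute it for $p$-norm costs by their boundary method, which refines only the interfaces between regions. They name general ground costs and three-dimensional problems among the main difficulties of the field.

Any method that works with the interfaces raises three questions:

- (a) How many pieces do the interfaces have?
- (b) Does the quadratic bound known for Euclidean costs survive for other $p$-norms?
- (c) How does the answer depend on the data?

We show that the number of pieces is nearly quadratic in the number of targets, times a polylogarithmic function of the other data.

### 1.1. Semi-discrete problem

Let $A=[0,1]^3$, with interior $A^\circ$. We transport a probability measure $\mu$ to $\nu=\sum_{i=1}^n\nu_i\delta_{y_i}$ at least cost, under these assumptions.

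> (1) $\mu$ is supported in $A$ and has a bounded density.
>
> (2) The *sites* $y_1,\dots,y_n\in A$ are distinct, $n\ge2$, and every $\nu_i$ is positive.
>
> (3) The ground cost is $\|x-y\|$, where $\|\cdot\|$ is the $p$-norm for a fixed real $p\in(1,\infty)$.

### 1.2. Shift characterization and the boundary set

**Definition 1.1.** Given real *shifts* $a_1,\dots,a_n$, put $u_i(x)=\|x-y_i\|-a_i$. Let $S(x)$ be the set of indices minimizing $u_i(x)$, and set
$$A_i=\{x\in\mathbb R^3: i\in S(x)\},\qquad B_S=\{x\in\mathbb R^3:S(x)=S\}.$$
The connected components of the sets $B_S\cap A^\circ$ with $|S|=2,3,4$ are the *faces*, *edges* and *vertices* of the partition. Their total number is its *size*. The partition is in *general position* if the gradients $\nabla u_i(x)$, $i\in S(x)$, are affinely independent whenever $x\in A^\circ$ and $|S(x)|\ge2$.

There are shifts with $\mu(A_i)=\nu_i$ for all $i$, and sending each $A_i$ to $y_i$ is then optimal [1]. We call such shifts *optimal*. Zero shifts give the $\ell_p$ Voronoi diagram.

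**Definition 1.2.** The *clearance* of the partition is
$$\gamma=\min_{i\ne j}\big(\|y_i-y_j\|-|a_i-a_j|\big).$$

When $\gamma>0$, the number $\gamma/2$ is the largest radius for which every $A_i$ contains the ball about $y_i$. This radius also enters the choice of the initial grid width in [1].

### 1.3. Earlier bounds

For the squared Euclidean cost the partition is a power diagram, of size $O(n^2)$ in $\mathbb R^3$ [2]. Three-dimensional solvers such as [3] rely on this structure. A lifting to power diagrams gives the same bound for the $2$-norm with shifts [2].

That lifting is specific to $p=2$, and bisectors of other norms in $\mathbb R^3$ can behave quite differently [4]. Dieci and Omarov [5] use the star shape of the regions to build a Newton method for $p$-norm costs. Agarwal, Raghvendra, Shirzadian and Yao [6] give a high-precision algorithm, based on arrangements of size $n^{O(d)}$.

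It is a long-standing conjecture that Voronoi diagrams in $\mathbb R^3$ have near-quadratic size for all reasonable sites and distance functions; see [7, 8]. It has been proved for polyhedral distance functions [8, 9, 10]. For $\ell_p$ with $1<p<\infty$ and $p\neq 2$, the best bound we know is Sharir's general $O(n^{3+\varepsilon})$ bound for lower envelopes [11], which applies to rational $p$. We know nothing better even for zero shifts and polynomially separated sites.

We prove that every partition in general position with $\gamma>0$ has size at most
$$C(p,\varepsilon)\,n^{2+\varepsilon}\log^8(10/\gamma)\qquad\text{for every }\varepsilon>0.$$
This is Theorem 3.15. Section 4 bounds $\gamma$ in terms of the transport data. Because of the logarithmic factor, the result does not settle the conjecture for arbitrarily small clearance.

## 2. The counting method

### 2.1. Triples and pairs

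A set $t$ of three indices is a *junction triple* if $B_t\cap A^\circ\ne\varnothing$. We fix one *witness* $x_t\in B_t\cap A^\circ$ for each. To *charge* a family of triples with *load* $D$ is to assign each triple to one of its own pairs, so that no pair receives more than $D$ triples.

**Example 2.1.** Work in $[-1,1]^3$, with zero shifts and $n=2k$. Let $s_1,\dots,s_k$ be the midpoints of $k$ equal subintervals of $[-1,1]$, and take the sites $(s_i,0,-1)$ and $(0,s_j,1)$.

The nearest site of the first family depends only on $x_1$, and that of the second only on $x_2$. Since $2<2^p$, the first family wins in a layer of fixed thickness at the bottom, and the second in a layer at the top. The families tie exactly once on each vertical line. Hence there are $(k-1)^2$ vertices.

At a vertex, the gradient differences within the two families are parallel to the first two axes. A difference across the families has nonzero third coordinate. So the partition is in general position.

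Two consecutive sites of one family belong to $k$ junction triples, whereas a pair from different families belongs to at most four. The choice of the pair to be charged therefore matters.

### 2.2. Outline

A pair belonging to many triples appears at many places in the partition. These appearances may lie on different faces, because other regions interrupt the interface. But if we keep only a bounded number of sites, the interface has a bounded number of components, so most appearances become connected by paths.

The segments from such a path to the two sites form a wall, and walls of different pairs are disjoint. If they are tall enough, a plane cuts them in a planar drawing. This gives the guiding principle:

> Pairs that recur in the same places form a graph with few links, because its small subgraphs are planar once the pairs are divided into boundedly many types.

A path that runs along the rays from a site gives a wall of no height. We deal with this in three steps.

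1. Group the triples by the dyadic sizes of certain distances and angles.
2. Sort each group by the direction of its rays. Either a triple is charged, or each of its pairs nearly determines that direction.
3. Sort the remaining triples by position, using boxes aligned with that direction. Every remaining triple is charged.

Separating recurring from non-recurring symbols is familiar from Davenport–Schinzel sequences [7]. Counting triangles through orientations of low out-degree [12] and ordering points along a quadtree [13] are also standard. Deleting sites to make a Delaunay edge persist appears in Rubin's work on kinetic triangulations [14].

## 3. Mathematical support

Assume $\gamma>0$, and fix $\varepsilon\in(0,1)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

We write $|\cdot|$ for the Euclidean norm. A *direction* satisfies $\|e\|=1$, and a *unit vector* satisfies $|e|=1$. At a point $x\ne y_i$ we put
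$$R_i=\|x-y_i\|,\qquad e^{(i)}=(x-y_i)/R_i,$$
and call $e^{(i)}$ the *ray* of $i$. The gradient of the norm at a direction $e$ is $e^*=(\operatorname{sgn}(e_\alpha)|e_\alpha|^{p-1})_{\alpha=1}^3$.

### 3.1. Regions and rays

Part (b) below is the known star shape of the regions; compare [5].

**Lemma 3.1.**

(a) If $i\neq j$ and $u_i(x)=u_j(x)$, then $R_i\ge\gamma/2$ and $\|e^{(i)}-e^{(j)}\|\ge\gamma/R_i$.

(b) If $x\in A_i$, then $S(x')=\{i\}$ for all $x'\in[y_i,x)$.

(c) Where two or three of the $u_i$ agree, their gradients are affinely independent. In particular, $B_{ijk}$ lies in the closure of $B_{ij}$.

(d) On a line parallel to a coordinate axis, $u_i-u_j$ cannot take strictly alternating signs at four points.

*Proof.* (a) We have $R_j-R_i=a_j-a_i$. The first bound follows from $\|y_i-y_j\|\le R_i+R_j$. The second follows from
$$y_i-y_j=(R_j-R_i)e^{(j)}+R_i(e^{(j)}-e^{(i)}).$$

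(b) Suppose $u_j(x')\le u_i(x')$ with $j\ne i$. Then
$$u_j(x)\le u_j(x')+\|x-x'\|\le u_i(x)\le u_j(x).$$
Equality holds throughout. Strict convexity of the norm gives $e^{(j)}=e^{(i)}$ at $x$, contrary to (a).

(c) By (a), the gradients are distinct points of the strictly convex dual unit sphere, so no three are collinear. The last claim follows from the implicit function theorem.

(d) On such a line, $u_i(s)=(|s-s_i|^p+h_i^p)^{1/p}-a_i$. Strict alternation is an open condition, so we may assume $h_i,h_j>0$. Then $u_i'(s)=\chi((s-s_i)/h_i)$ for one fixed increasing function $\chi$. Thus $u_i'-u_j'$ has the sign of an affine function of $s$. Four alternating values would force it to change sign twice. ∎

### 3.2. Distances between directions

The $\ell_p$ sphere has degenerate curvature at the coordinate planes, so we measure angles through the Mazur map. Let $\zeta(s)=\operatorname{sgn}(s)|s|^{p/2}$, applied coordinatewise to vectors. Put $\beta=\min(1,2/p)$ and
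$$d(e,e')=|\zeta(e)-\zeta(e')|,\qquad w(v,\Theta)=\Theta\,\big(|\zeta(v)|+\Theta\big)^{2/p-1}\quad(v\in\mathbb R,\ \Theta>0),$$
with $w(v,0)=0$. A direction with $e_3\ge1/4$ has *slopes* $v_\alpha=e_\alpha/e_3$ for $\alpha=1,2$. We set $z(e)=(\zeta(v_1),\zeta(v_2))$.

**Lemma 3.2.** Let $e,e'$ be directions.

(a) $1-e^*\cdot e'\asymp d(e,e')^2$.

(b) For $\lambda,\lambda'>0$, we have $\lambda+\lambda'-\|\lambda e+\lambda'e'\|\gtrsim\min(\lambda,\lambda')\,d(e,e')^2$.

(c) For real $v,v'$ and $0<s\le1$,
$$|v-v'|\asymp w\big(v,|\zeta(v)-\zeta(v')|\big),\qquad s^2w(v,\Theta)\le w(v,s\Theta)\le s^\beta w(v,\Theta).$$
In particular, $\|e-e'\|\lesssim d(e,e')^\beta$.

(d) If $e_3,e_3'\ge1/4$, then $d(e,e')\asymp|z(e)-z(e')|$.

*Proof.* (a) The left side is $\sum_\alpha b(e_\alpha,e'_\alpha)$, where
$$b(s,t)=\tfrac1p|t|^p+\tfrac{p-1}p|s|^p-\operatorname{sgn}(s)|s|^{p-1}t.$$
Both $b(s,t)$ and $(\zeta(s)-\zeta(t))^2$ are continuous, $p$-homogeneous, and positive for $s\ne t$. On the unit circle, both vanish to exactly second order at $s=t$. They are therefore comparable.

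(b) Choose a direction $f$ with $f^*\cdot(\lambda e+\lambda'e')=\|\lambda e+\lambda'e'\|$. The left side equals $\lambda(1-f^*\cdot e)+\lambda'(1-f^*\cdot e')$. Apply (a) and the triangle inequality for $d$.

(c) The two sides of the first relation are $1$-homogeneous in $(v,v')$. On the unit circle they are continuous, and vanish only on the diagonal, to first order. The second relation holds because $\partial\log w/\partial\log\Theta$ lies between $1$ and $2/p$.

(d) The point $z(e)$ is the central projection of $\zeta(e)$ from the Euclidean sphere. This projection is bi-Lipschitz on the cap in question. ∎

The next lemma says that a region cannot continue straight ahead past one of its boundary points.

**Lemma 3.3.** Let $i,j\in S(x)$ be distinct. If $x+\lambda e\in A_i$ for a direction $e$ and some $\lambda>0$, then
$$d(e^{(i)},e)\gtrsim\min(1,R_j/\lambda)^{1/2}\,d(e^{(i)},e^{(j)}).$$

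*Proof.* Convexity and Lemma 3.2(a),(b) give constants $C,c>0$ with
$$u_i(x+\lambda e)\ge u_i(x)+\lambda-C\lambda\,d(e^{(i)},e)^2,$$
$$u_j(x+\lambda e)\le u_j(x)+\lambda-c\min(\lambda,R_j)\,d(e^{(j)},e)^2.$$
Hence $\min(1,R_j/\lambda)^{1/2}d(e^{(j)},e)\lesssim d(e^{(i)},e)$. The triangle inequality finishes the proof. ∎

**Lemma 3.4.** There is $c_0=c_0(p)>0$ with the following property. Let $\omega$ be the direction of $y_i-y_j$. At any point where $0<R_i\le c_0R_j$,
$$d(\omega,e^{(j)})\lesssim(R_i/R_j)^{1/2}\,d(e^{(i)},e^{(j)}).$$

*Proof.* We have $\omega^*\cdot(R_je^{(j)}-R_ie^{(i)})=\|y_i-y_j\|\ge R_j-R_i$. By Lemma 3.2(a), this gives $R_j\,d(\omega,e^{(j)})^2\lesssim R_i\,d(\omega,e^{(i)})^2$. Now use $d(\omega,e^{(i)})\le d(\omega,e^{(j)})+d(e^{(i)},e^{(j)})$, and absorb the first term by taking $c_0$ small. ∎

### 3.3. Planarity of small graphs

We consider graphs whose *nodes* are site indices, and we call their edges *links*. For such a graph $H$, let $B^H_{ij}$ be the set $B_{ij}$ of the partition generated by the nodes of $H$ alone. Then $B_{ij}\subseteq B^H_{ij}$. Deleting sites does not decrease the clearance, so Lemma 3.1 applies to the smaller partition.

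**Lemma 3.5.** Let $U$ be an open slab, or the intersection of two nonparallel open slabs. Let $\phi$ be an affine function such that $P=\overline U\cap\{\phi=0\}$ is a strip or a parallelogram with all sides parallel to coordinate axes. Suppose each site of $H$ lies outside $\overline U$ and is assigned a relatively open side of $U$.

Suppose also that each link $ij$ has a path $x:[0,1]\to U\cap B_{ij}^H$ with these properties:

1. The segments from $x(s)$ to $y_i$ and to $y_j$ always leave $U$ through the assigned sides.
2. Their parts in $\overline U$ satisfy $\phi<0$ for $s=0$, and $\phi>0$ for $s=1$.

Then $H$ is planar.

*Proof.* For a link $ij$, define a continuous map $W:[0,1]\times[-1,1]\to\overline U$ as follows. For fixed $s$, it runs along the two segments, from the exit point toward $y_i$, through $x(s)$, to the exit point toward $y_j$. Call its image the *wall* of the link.

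Walls of different links are disjoint. Indeed, by Lemma 3.1(b), a point of a wall either lies in $B_{ij}^H$ or lies in a single region. In the latter case, the ray through it from that region's site leaves the region at a point of $B_{ij}^H$. Either way, the point determines the link.

The zero set of $\phi\circ W$ separates the sides $s=0$ and $s=1$ of the rectangle. It therefore contains a compact connected set meeting the other two sides. The image is a compact connected subset of $P$. It contains a point with $S=\{i\}$ on the side assigned to $i$, and a point with $S=\{j\}$ on the side assigned to $j$. Label these two points $i$ and $j$.

These compact sets are disjoint. Passing to small disjoint neighborhoods in $P$, we can replace them by disjoint arcs joining the labeled points.

By Lemma 3.1(d), no side of $P$ carries a pattern $i,j,i,j$ of labels. Each label occurs on only one side. Points with equal labels can therefore be joined by pairwise disjoint trees outside $P$. Contracting these trees gives a plane drawing of $H$. ∎

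**Lemma 3.6.** For every $c\in(0,1]$ there is $\eta>0$ such that the following holds, in any affine coordinate system on $\mathbb R^3$.

Let $\tau,g_1,g_2,f_1,f_2$ be unit vectors in those coordinates. Suppose $f_1,f_2$ are parallel to original coordinate axes, and $|\det(\tau,g_k,f_k)|\ge c$ for $k=1,2$. Suppose also that:

1. Each site $y$ of $H$ has $|y|\ge1/\eta$, and $y/|y|$ is within $\eta$ of $g_1$ or of $g_2$.
2. Each link $ij$ has a path in $B^H_{ij}$ that stays within $\eta$ of the segment $[-\tau,\tau]$, starts within $\eta$ of $-\tau$, and ends within $\eta$ of $\tau$.

Then $H$ is planar.

*Proof.* Put $\psi_k(x)=\det(\tau,x,f_k)$ and $h=c^3/100$.

If $|\psi_1(g_2)|\ge c/2$, take $U=\{|\psi_1|<h\}$. Choose a linear $\phi$ with $\phi(f_1)=0$ and $\phi(\tau)=1$. Since $|\tau\times f_1|\ge c$, its norm can be taken at most $1/c$. The case $|\psi_2(g_1)|\ge c/2$ is symmetric.

Otherwise, the identity
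$$\psi_1(g_1)\psi_2(g_2)-\psi_2(g_1)\psi_1(g_2)=\det(\tau,g_1,g_2)\det(\tau,f_1,f_2)$$
gives $|\det(\tau,f_1,f_2)|\ge 3c^2/4$. Take
$$U=\{|\psi_1|<h,\ |\psi_2|<h\},\qquad \phi(x)=\det(x,f_1,f_2)/\det(\tau,f_1,f_2).$$

In every case the sides of $P$ are parallel to $f_1$ or $f_2$, and $\phi$ has norm at most $2/c^2$. Consider a half-line from a point of $\mathbb R\tau$ along $g_k$. It leaves $U$ within length $2h/c$, through a side that depends only on $k$. When there are two slabs, the other function $\psi$ is at most $h/2$ in absolute value at the exit point. Along the way, $\phi$ changes by at most $1/25$.

All these margins depend only on $c$. So Lemma 3.5 applies when $\eta$ is small. ∎

We use two published results.

**Theorem 3.7.**

(a) (Kostochka and Pyber [15].) There are $m$ and $C_\varepsilon$, depending only on $\varepsilon$, such that every graph with $v$ nodes and at least $C_\varepsilon v^{1+\varepsilon}$ links contains a subdivision of $K_5$ with at most $m$ nodes.

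(b) (Wilkie [16], with cell decomposition [17].) In a family of sets definable in the real field with exponentiation, the number of connected components is uniformly bounded, and each component is path connected.

Fix this $m$. Call a graph *locally planar* if all its connected subgraphs with at most $m$ nodes are planar. By (a), every subgraph of a locally planar graph on our sites has a node of degree $O_\varepsilon(n^\varepsilon)$. Removing such nodes one at a time orients the graph with out-degrees $O_\varepsilon(n^\varepsilon)$.

**Lemma 3.8.** There is $q_0=O_\varepsilon(1)$ with the following property. Let $H$ have at most $m$ nodes. Let $\Omega\subseteq\mathbb R^3$ be defined by at most three strict polynomial inequalities of degree at most two. Suppose each link $ij$ comes with a list of $q_0$ points of $B_{ij}\cap\Omega$.

Then there is one index $s<q_0$ such that, for every link $ij$, a path in $B_{ij}^H\cap\Omega$ joins one of its first $s$ points to one of its remaining points.

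*Proof.* By Theorem 3.7(b), each $B^H_{ij}\cap\Omega$ has at most $\kappa=O_\varepsilon(1)$ path components. Call $s$ bad for a link if it has no such path. If $s<s'$ are both bad, its $s$-th and $s'$-th points lie in different components. So each link has at most $\kappa$ bad indices, and $q_0=m^2\kappa+2$ suffices. ∎

We shall apply this lemma to witnesses. By Lemma 3.1(c), they can be replaced by arbitrarily close points of $B_{ij}$. The estimates used afterwards leave room for this change, and we make it without further comment.

### 3.4. Recurrence and charging

Number the sites so that $a_1\le\dots\le a_n$. At the witness of a triple $i<j<k$ we then have $R_i\le R_j\le R_k$. We call these its *near*, *middle* and *far* sites. Its pairs occupy three *positions*: $ij$, $ik$ and $jk$.

**Definition 3.9.** Let $\mathcal T$ be a family of junction triples, and let $\pi$ map $\mathcal T$ onto a linearly ordered set. A graph $G$ is *$Q$-recurrent* if there are a position and $Q$ disjoint intervals with the following property. For each link and each interval, the link occurs in that position in some triple of $\mathcal T$ whose $\pi$-value lies in the interval. The witnesses of these triples are called witnesses of the link.

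The map $\pi$ is *good* if, for some $Q=O_\varepsilon(1)$, every $Q$-recurrent graph is a union of $O_\varepsilon(1)$ locally planar graphs.

**Lemma 3.10.** If $\pi$ is good, then $\mathcal T=\mathcal T'\cup\mathcal T''$, where:

1. $\mathcal T'$ can be charged with load $O_\varepsilon(n^{2\varepsilon})$.
2. The triples of $\mathcal T''$ containing any given pair take $O_\varepsilon(1)$ values of $\pi$.

*Proof.* Build a balanced binary tree of depth $O(\log n)$ whose leaves are the ordered values of $\pi$. For a pair $e$ in a given position, mark the values of the triples containing it in that position. A *fork* of $e$ is a tree node both of whose subtrees contain marked leaves.

Let $t$ be one of these triples, and walk from the root to $\pi(t)$. If the walk meets at least $Q$ forks of $e$, let $N(t,e)$ be the tree node just after the $Q$-th fork. Otherwise, let it be the leaf. For fixed $e$ and position, $N(t,e)$ takes at most $2^Q$ values.

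Put $t$ in $\mathcal T''$ if each of its three pairs meets fewer than $Q$ forks. Property 2 follows.

For any other $t$, consider its pairs with at least $Q$ forks, and choose one, $e$, for which $N=N(t,e)$ is closest to the root. Then $N$ is equal to, or an ancestor of, $N(t,e')$ for every pair $e'$ of $t$.

Group these triples by $N$, the position of $e$, and the depths of its first $Q$ forks. Within one group the chosen pairs form a $Q$-recurrent graph: the intervals are the subtrees that leave the path at the forks. Since $\pi$ is good, this graph can be oriented with out-degrees $O_\varepsilon(n^\varepsilon)$.

If $e$ is oriented from $i$ to $j$, and $k$ is the third member of $t$, charge $t$ to $\{i,k\}$.

Given $\{i,k\}$, there are $O_\varepsilon(\log^Qn)$ choices for $i$, the positions and the depths. The tree node $N$ is then the ancestor, at a known depth, of one of at most $2^Q$ tree nodes. Finally, $j$ is an out-neighbor of $i$. So the load is $O_\varepsilon(n^\varepsilon\log^Qn)$, which is $O_\varepsilon(n^{2\varepsilon})$. ∎

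We next construct orders for which recurrence has a geometric meaning. Let $k\le3$, and let $\sigma_1,\dots,\sigma_k$ be nondecreasing maps of $(0,\infty)$ onto itself. Assume that they send powers of two to powers of two, and that each $\sigma_\alpha(T)/T$ is nonincreasing. For $z\in\mathbb R^k$, put $|z|_T=\max_\alpha|z_\alpha|/\sigma_\alpha(T)$.

**Lemma 3.11.** For all $q$ and $\Lambda\geq 2$ there is $Q=Q(q,\Lambda)$ such that every finite $Z\subset\mathbb R^k$ has a linear order with the following property. Given $Q$ disjoint nonempty intervals of $Z$, there are $o\in Z$ and scales $T_0,\dots,T_q$, with $T_l\le T_{l-1}/\Lambda$, such that each *shell*
$$\{z:\ |z-o|_{T_{l-1}}\le1<|z-o|_{T_l}\},\qquad 1\le l\le q,$$
contains one of the intervals.

*Proof.* Translate $Z$ into the positive orthant. For each power of two $T$, tile space by half-open boxes with sides $\sigma_\alpha(T)$. These tilings are nested, and each box has at most eight children. Order $Z$ depth first, so that its intersection with each box is an interval.

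If a box contains $N$ of the given intervals, some child contains at least $(N-7)/8$. Start from a box containing $Z$, and always descend to a child containing the most intervals. Then $N+1$ falls by a factor of at most $8$ at each step, until $N\le1$.

We can therefore select nested boxes $D_0\supset\dots\supset D_s$ meeting $Z$, with $s$ of order $\log Q$, each containing at least three more intervals than the next. At most two intervals meet a box without lying in it. So each difference $D_l\setminus D_{l+1}$ contains an interval.

Choose $o\in Z\cap D_s$. Let $K_l=\{z:|z-o|_T\le1\}$, where $T$ is the scale of $D_l$. The set $K_l$ contains $D_l$ and meets at most $27$ boxes of that scale. Hence it meets at most $27$ of the differences with index below $l$, and $K_{l-28}\setminus K_l$ contains an interval. Keeping every $\max(28,\lceil\log_2\Lambda\rceil)$-th scale proves the lemma. ∎

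### 3.5. Sorting by direction

For a junction triple $i<j<k$, evaluate all rays and distances at its witness. Let $r,R,\theta,\vartheta$ be the largest powers of two not exceeding, respectively,
$$R_i,\qquad R_j,\qquad \operatorname{diam}_d\{e^{(i)},e^{(j)},e^{(k)}\},\qquad\max\big\{d(e^{(j)},e^{(k)}),\ \theta\sqrt{r/R}\big\}.$$
Thus $r\le R$ and $\vartheta\le\theta\le2$. The *class* of the triple records:

- these four numbers;
- the cube containing the witness, in a grid of side $R$;
- the index and sign of a coordinate of $e^{(j)}$ of largest absolute value.

By Lemmas 3.1(a) and 3.2(c), each of the four numbers has $O(\log(10/\gamma))$ possible values. Every pair of the triple has a site within distance $2R$ of the witness. Hence
$$\text{each pair occurs in }O\big(\log^4(10/\gamma)\big)\text{ classes.}\tag{3.1}$$

Fix a class. After permuting and reflecting the coordinates, the middle ray $e$ of each of its triples has $e_3>1/3$ and $z(e)\in[-1,1]^2$. Let $\pi_1(t)$ be $z(e)$, with its coordinates rounded toward zero to multiples of $\vartheta$. Order these values by Lemma 3.11, with $\sigma_1(T)=\sigma_2(T)=T$.

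**Theorem 3.12.** The map $\pi_1$ is good.

*Proof.* Take $q$ and $\Lambda$ large in terms of $p$ and $\varepsilon$. Let $G$ be a nonempty $Q(q,\Lambda)$-recurrent graph, and take $o$ and the $T_l$ from Lemma 3.11. The shells contain points of $\vartheta\mathbb Z^2\cap[-1,1]^2$. Therefore $T_1<2$, $T_{q-1}\ge\vartheta$, and $\vartheta\le T_l/\Lambda$ for $l\le q-2$.

*Step 1: the two rays of a link are close.* Consider a link $i<j$. At each of its witnesses, the definition of the class shows that $e^{(j)}$ is within $2\vartheta$ of the middle ray, and that
$$(R_i/R_j)^{1/2}\,d(e^{(i)},e^{(j)})\lesssim\vartheta.\tag{3.2}$$
Between witnesses, $R_j-R_i$ is constant and $R_i$ varies by a factor of at most $2$.

Suppose $R_i\le c_0R_j/2$ at one witness. Then $R_i\le c_0R_j$ at all of them. By Lemma 3.4, all the middle rays lie within $O(\vartheta)$ of one direction. This is impossible, since values in shells $1$ and $3$ differ by at least $\Lambda\vartheta/2$.

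Thus $R_i\asymp R_j\asymp R$ at every witness. By (3.2), both rays are within $O(\vartheta)$ of the middle ray. In particular, their third coordinates exceed $1/4$. So there is $c_1=c_1(p)>0$ with
$$8c_1R\le(x-y)_3\lesssim R$$
for every witness $x$ of the link and either of its sites $y$.

*Step 2: types.* Cover the cube of the class by $O(1)$ open slabs $\{|x_3-b|<c_1R\}$. For each link, the pigeonhole principle gives $q_0$ pairwise nonconsecutive shell indices $l\le q-2$, with one witness for each, such that:

- the witnesses lie in one slab;
- a largest coordinate of $\pi_1(t)-o$, in absolute value, has the same index and sign for all of them.

These choices of shell indices, slab, coordinate and sign form the *type* of the link. There are $O_\varepsilon(1)$ types. We show that the links of one type form a locally planar graph.

*Step 3: planarity.* Let $U$ be the slab of the type. By symmetry, assume the selected coordinate is the first and its sign is positive. Put $\bar v=\zeta^{-1}(o_1)$ and $\phi(x)=x_1-\bar vx_3$.

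Let $x$ be a chosen witness for shell $l$, and let $y$ be either site of its link, with ray $e$. Then $T_l/2\le z(e)_1-o_1\le2T_{l-1}$. Since $\phi(x)-\phi(y)=(e_1/e_3-\bar v)(x-y)_3$, Lemma 3.2(c) gives
$$R\,w(\bar v,T_l)\lesssim\phi(x)-\phi(y)\lesssim R\,w(\bar v,T_{l-1}).\tag{3.3}$$

Let $H$ be a connected graph of this type with at most $m$ nodes. Apply Lemma 3.8 with $\Omega=U$. It gives an index $l$ such that each link has a path in $U\cap B^H_{ij}$ from an *inner* witness, of index at least $l+2$, to an *outer* witness, of index at most $l$.

Let $h=CR\,w(\bar v,T_{l+1})$, where $C$ is the upper constant in (3.3). The inner witnesses show that $\phi$ differs by at most $h$ at the two sites of a link. Since $H$ is connected, after adding a constant we have $|\phi|\le mh$ at all its sites and inner witnesses. Also $w(\bar v,T_l)\ge\Lambda^\beta w(\bar v,T_{l+1})$. So $\phi\ge10mh$ at all outer witnesses, once $\Lambda$ is large.

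Every segment from a path to one of its sites leaves $U$ through the bottom. Segments from inner witnesses satisfy $\phi<2mh$. For an outer witness, at most a quarter of the segment lies in $\overline U$, and that part satisfies $\phi>2mh$.

The plane $\phi=2mh$ meets $\partial U$ in lines parallel to the second axis. By Lemma 3.5, $H$ is planar. ∎

### 3.6. Sorting by position

Now fix a family of triples from one class, all with the same value $\bar z$ of $\pi_1$. Let $\bar v=\zeta^{-1}(\bar z)\in[-1,1]^2$, and let $\bar e$ be the direction of $(\bar v_1,\bar v_2,1)$. Write $w_\alpha(\Theta)$ for $w(\bar v_\alpha,\Theta)$ rounded down to a power of two. Define
$$X(x)=(x_1-\bar v_1x_3,\ x_2-\bar v_2x_3,\ x_3),$$
$$\sigma_\alpha(T)=\max\{T\,w_\alpha(\vartheta),\ \min(T,r)\,w_\alpha(\theta)\}\quad(\alpha=1,2),\qquad\sigma_3(T)=T,$$
$$L_Tx=\big(X_\alpha(x)/\sigma_\alpha(T)\big)_{\alpha=1}^3,\qquad\Theta_T=\max\{\vartheta,\ \theta\min(1,r/T)^{1/2}\}.$$
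By Lemma 3.2(c),
$$T\,\Theta_T^2\lesssim\sigma_\alpha(T)\lesssim T\,w_\alpha(\Theta_T)\lesssim T\qquad(\alpha=1,2).\tag{3.4}$$

For the pair formed by the middle and far sites, put $\rho=R$. For the other two positions, put $\rho=r$. Both sites of a pair are at distance at least $\rho$ from the witness, and the nearer one is within $2\rho$.

**Lemma 3.13.** There is $\delta=\delta(p)>0$ with the following property. Let $x$ be the witness of a triple in the family. Choose one of its pairs, a member $i$ of that pair with ray $e$, and a scale $T\le\rho$. Put $g=L_Te/|L_Te|$. Then:

(a) $|L_T(Te)|\asymp1$.

(b) For each vector $\tau$, there is a unit vector $f$, parallel to the image under $L_T$ of a coordinate axis, with $|\det(\tau,g,f)|\gtrsim|\tau\times g|$.

(c) Every $x'\in A_i$ satisfies $|L_T(x'-x)-g|>\delta$.

*Proof.* Let $\Theta'=\vartheta$ for the middle–far pair, and $\Theta'=\theta$ otherwise. Then
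$$d(e,\bar e)\lesssim\Theta'\le\Theta_T,\qquad T\,w_\alpha(\Theta')\le\sigma_\alpha(T).$$

Suppose first that $e_3\ge0.3$. By Lemma 3.2(c),(d), the slopes of $e$ satisfy $|v_\alpha-\bar v_\alpha|\lesssim w_\alpha(\Theta')$. This gives (a) and $g_3\gtrsim1$. So $g$ and the first two coordinate vectors form a uniformly nondegenerate basis. The map $L_T$ preserves the first two axes, and $\tau\times g$ is orthogonal to $g$. Part (b) follows.

Suppose instead that $e_3<0.3$. Since $\bar e_3>1/3$, we have $\Theta_T\gtrsim1$. By (3.4), $TL_T$ and its inverse are bounded. Parts (a) and (b) follow, now using all three axes.

For (c), suppose the inequality fails. Then $x'-x=\lambda e+\xi$, with $\lambda\asymp T$ and $|L_T\xi|\le\delta$. Let $e'$ be the direction of $x'-x$. By (3.4), $\|e'-e\|\lesssim\delta$. We claim that
$$d(e,e')/\Theta_T\to0\quad\text{uniformly as }\delta\to0.\tag{3.5}$$
This is clear if $e_3<0.3$. Otherwise, the slopes of $e'$ satisfy
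$$|v'_\alpha-v_\alpha|=\left|\frac{X_\alpha(\xi)-(v_\alpha-\bar v_\alpha)\xi_3}{\lambda e_3+\xi_3}\right|\lesssim\delta\,w_\alpha(\Theta_T)\asymp\delta\,w(v_\alpha,\Theta_T).$$
The last relation holds because $|\zeta(v_\alpha)-\zeta(\bar v_\alpha)|\lesssim\Theta_T$. Lemma 3.2(c),(d) now give $d(e,e')\lesssim\delta^{1/2}\Theta_T$, which proves (3.5).

On the other hand, all three sites are at distance at least $r$ from $x$, and some ray of the triple is at $d$-distance at least $\theta/2$ from $e$. Lemma 3.3 gives
$$d(e,e')\gtrsim\theta\min(1,r/T)^{1/2}.$$
If $T\le r$, the right side is $\Theta_T$.

If $T>r$, the pair is the middle–far pair and $T\le R$. Lemma 3.3 then also bounds $d(e,e')$ below by a constant times the $d$-distance between the two rays of the pair. Since $r/T\ge r/R$, these two bounds give $d(e,e')\gtrsim\vartheta$.

In both cases $d(e,e')\gtrsim\Theta_T$. This contradicts (3.5) for small $\delta$. ∎

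Let $\pi_2(t)=X(x_t)$, ordered by Lemma 3.11 with the functions $\sigma_\alpha$ above. Distinct triples have distinct witnesses, so $\pi_2$ is injective.

**Theorem 3.14.** The map $\pi_2$ is good.

*Proof.* We use a small constant $\eta'$ and a large constant $\Lambda$, both fixed in Step 4, and then take $q$ large. Let $G$ be a nonempty $Q(q,\Lambda)$-recurrent graph. Lemma 3.11 gives scales $T_l$ and a center, which we write as $X(o)$.

*Step 1: choice of scales.* The functions $\sigma_\alpha$ have at most three breakpoints in total. Keep a longest run of consecutive scales with no breakpoint between them, and renumber. On this range, each $\sigma_\alpha$ is either proportional to $T$ or constant. Call the coordinate *free* or *frozen* accordingly.

For $x$ in shell $l$ and $T$ in this range, the frozen coordinates of $L_T(x-o)$ lie in $[-1,1]$, and
$$T_l/T<\big|\text{free part of }L_T(x-o)\big|\le\sqrt3\,T_{l-1}/T.\tag{3.6}$$

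Take witnesses $x,x'$ of one link in shells $1$ and $3$. Some free coordinate has $|X_\alpha(x-x')|\ge\sigma_\alpha(T_1)/2$. But Lemma 3.13(a), applied to the nearer site with $T=\rho$, gives $|X_\alpha(x-x')|\lesssim\sigma_\alpha(\rho)$. Hence
$$\sigma_\alpha(T_2)\le\sigma_\alpha(T_1)/\Lambda<\sigma_\alpha(\rho),$$
so $T_2<\rho$. Discard two more scales and renumber. We now have scales $T_0,\dots,T_q$ with $T_0\le\rho$, and $q$ is still as large as we wish. From now on, $T\in[T_{q-1},T_1]$.

*Step 2: directions to the sites.* Take a link, one of its sites $y$, and a witness $x_*$ in shell $q$, with ray $e$ from $y$. The frozen part of $L_T(Te)$ is $T/T_0$ times that of $L_{T_0}(T_0e)$. It is therefore $O(1/\Lambda)$, by Lemma 3.13(a).

Let $g$ be the normalized free part of $L_Te$, which does not depend on $T$. We have $\|x_*-y\|\ge\rho\ge\Lambda T$ and $|L_T(x_*-o)|\le\sqrt3$. Hence, whenever $|L_T(x-o)|\le4$,
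$$|L_T(x-y)|\gtrsim\Lambda,\qquad\frac{L_T(x-y)}{|L_T(x-y)|}=g+O(1/\Lambda).\tag{3.7}$$

*Step 3: types.* For each link, the pigeonhole principle gives $q_0$ pairwise nonconsecutive shell indices in $[3,q-1]$, with one witness $x$ for each, such that:

- the normalized free parts of $L_T(x-o)$ are within $\eta'$ of one unit vector $\tau$, supported on the free coordinates;
- the frozen parts are within $\eta'$ of one vector $b\in[-1,1]^3$, supported on the frozen coordinates.

We take $\tau$ and $b$ from fixed finite nets. The *type* of the link records the shell indices, $\tau$, $b$, and its two vectors $g$ to accuracy $\eta'$. There are $O_\varepsilon(1)$ types.

*Step 4: $\tau$ is not parallel to the rays.* Let $x,x'$ be the first two chosen witnesses of a link. Choose $T$ so that the free part of $L_T(x-o)$ has length $1$. By (3.6), this $T$ is in the allowed range, and
$$L_T(x-x')=\tau+O(\eta'+1/\Lambda).$$
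Apply Lemma 3.13(c) at $x'$ and at $x$, using (3.7). For all small $\eta'$ and large $\Lambda$, both vectors $g$ of the link satisfy
$$|\tau-g|\ge\delta/2,\qquad|\tau+g|\ge\delta/2.$$

Now apply Lemma 3.13(b) at $x_*$. For every allowed $T$ and each of these vectors $g$, it gives a unit vector $f$, parallel to the image of a coordinate axis under $L_T$, with $|\det(\tau,g,f)|\ge c_2$. The constant $c_2>0$ depends only on $p$. Let $\eta$ be given by Lemma 3.6 for $c_2$. We now fix $\eta'$ and $1/\Lambda$ small compared with $\eta$.

*Step 5: planarity.* Let $H$ have at most $m$ nodes, with all its links of one type. Let $\Omega$ be the set of $x$ satisfying two conditions:

- the free part of $L_T(x-o)$ is nonzero and makes an angle less than $2\eta'$ with $\tau$;- the frozen part is at distance less than $2\eta'$ from $b$.

This set does not depend on $T$, and it contains all the chosen witnesses. Lemma 3.8 gives an index $l$ such that each link has a path in $\Omega\cap B_{ij}^H$ from a shell of index at least $l+2$ to a shell of index at most $l$.

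Put $T=T_l/4$. By (3.6), each path has a subpath on which $\tau\cdot L_T(x-o)$ runs from $1$ to $3$ and stays between these values.

In the coordinates $L_T(x-o)-b-2\tau$, these subpaths satisfy condition 2 of Lemma 3.6. Take $g_1,g_2$ to be the negatives of the two vectors $g$ of any one link. Condition 1 holds by (3.7) and the definition of a type. The determinant bounds hold by Step 4. Therefore $H$ is planar. ∎

### 3.7. The size of the boundary set

**Theorem 3.15.** Let $1<p<\infty$ and $\varepsilon>0$. Consider $n$ sites in $[0,1]^3$, with arbitrary real shifts of clearance $\gamma>0$.

(a) The junction triples can be charged with load $O_\varepsilon\big(n^\varepsilon\log^4(10/\gamma)\big)$.

(b) If the partition is in general position, its size is $O_\varepsilon\big(n^{2+\varepsilon}\log^8(10/\gamma)\big)$.

*Proof.* It suffices to prove both statements with a fixed multiple of $\varepsilon$ in the exponent.

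(a) Apply Lemma 3.10 and Theorem 3.12 to each class. Split the uncharged triples into families by their value of $\pi_1$. Each pair occurs in $O_\varepsilon(1)$ of these families.

Apply Lemma 3.10 and Theorem 3.14 to each family. Since $\pi_2$ is injective, each pair belongs to only $O_\varepsilon(1)$ of the triples that remain uncharged in that family. Charge these arbitrarily.

The load from one class is $O_\varepsilon(n^{2\varepsilon})$. By (3.1), the total load is
$$D=O_\varepsilon\big(n^{2\varepsilon}\log^4(10/\gamma)\big).$$

(b) Near a vertex, three differences of its four functions $u_i$ are local coordinates. So all four of its subtriples are junction triples.

Take one of them, $\{i,j,k\}$, charged to $\{i,j\}$, and let $l$ be the fourth index. There are at most $n^2D$ choices for the junction triple $\{i,j,l\}$, three choices for the pair $\{i,j\}$ within it, and $D$ choices for $k$. By Theorem 3.7(b), four given functions agree at only $O(1)$ isolated points. Hence there are $O(n^2D^2)$ vertices.

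By Lemma 3.1(c) and Theorem 3.7(b), the subset of $A^\circ$ where three given functions agree is a curve with $O(1)$ components. An edge is either a whole component of such a curve, for a junction triple, or it ends at a vertex. At most four edges end at each vertex. So there are $O(n^2D^2)$ edges.

Likewise, a face is either one of the $O(1)$ components of $\{u_i=u_j\}\cap A^\circ$, or it borders an edge. Each edge borders three faces. So there are $O(n^2D^2)$ faces. ∎

## 4. Results for transport partitions

### 4.1. Clearance of optimal shifts

Let $M$ bound the density of $\mu$. Put $s=\min_{i\ne j}\|y_i-y_j\|$ and $\nu_0=\min_i\nu_i$.

**Lemma 4.1.** Optimal shifts have clearance $\gamma\gtrsim s\,(\nu_0/M)^{1/\beta}$.

*Proof.* Choose $i,j$ attaining $\gamma$, with $a_i\le a_j$. Write $y_i-y_j=\ell\omega$ with $\|\omega\|=1$. For $x\in A_i\cap A$ other than $y_i$, we have $R_j\ge R_i+a_j-a_i$. Thus
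$$R_i+\ell-\|R_ie^{(i)}+\ell\omega\|\le\gamma.$$
Since $R_i\le3$ and $s\le\ell\le3$, Lemma 3.2(b) gives $R_i\,d(e^{(i)},\omega)^2\lesssim\gamma/s$.

By Lemma 3.2(c), $x$ lies within $O((\gamma/s)^{\beta/2})$ of the line $y_i+\mathbb R\omega$. Therefore $\nu_0\le\mu(A_i)\lesssim M(\gamma/s)^\beta$. ∎

**Lemma 4.2.** For fixed $\mu$ and fixed sites, and for almost every mass vector $(\nu_i)$, all optimal shifts give partitions in general position.

*Proof.* Normalize the shifts by $a_1=0$, and consider the open set where $\gamma>0$. Ties of two or three sites satisfy general position, by Lemma 3.1(c). For four sites, failure requires the shift differences to be a critical value of a $C^1$ map from an open subset of $\mathbb R^3$ to $\mathbb R^3$. A tie of five sites requires them to lie in a Lipschitz image of $\mathbb R^3$ in $\mathbb R^4$. So the exceptional shifts form a null set.

The map from shifts to masses is locally Lipschitz. Indeed, changing the shifts by at most $h$ changes destinations only in the sets $\{|u_i-u_j|\le2h\}\cap A$. Their volumes are at most a locally uniform multiple of $h$, because $\nabla(u_i-u_j)$ is continuous and nonzero near the zero set. Shifts and masses both have dimension $n-1$, so the exceptional shifts have null image. ∎

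### 4.2. Scaling behavior

**Corollary 4.3.** Under the assumptions of Section 1.1, a partition in general position given by optimal shifts has size
$$O_\varepsilon\!\left(n^{2+\varepsilon}\log^8\frac{10M}{s\,\nu_0}\right).$$
If $M$, $1/s$ and $1/\nu_0$ are at most a fixed power of $n$, the size is $O(n^{2+\varepsilon})$ for every $\varepsilon>0$, with a constant that also depends on that power. For every $p\in(1,\infty)$, the exponent $2$ cannot be lowered.

*Proof.* The upper bound combines Theorem 3.15 and Lemma 4.1.

For the lower bound, rescale Example 2.1 to $A$. Let $\mu$ be uniform, and set $\nu_i=\mu(A_i)$. The zero shifts are optimal, with $M=1$ and $s,\nu_0\gtrsim1/n$. The partition has $(n/2-1)^2$ vertices. ∎

**Corollary 4.4.** Let $1<p<\infty$, and take $n$ points of $[0,1]^3$ at mutual distances at least $s$. If their $\ell_p$ Voronoi diagram is in general position, its part in the cube has size $O_\varepsilon(n^{2+\varepsilon}\log^8(10/s))$.

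*Proof.* For zero shifts, $\gamma\ge s$. ∎

## 5. Conclusions and future work

For every $p\in(1,\infty)$ and polynomially bounded data, a three-dimensional transport partition in general position has size $O(n^{2+\varepsilon})$. The worst-case exponent is thus the same as for power diagrams, although the interfaces are curved and may be disconnected.

The clearance enters the estimate only through the number of classes in (3.1). Removing that factor would require comparing triples of very different scales, which we have not done. The $p$-norm enters through the bound on alternations in Lemma 3.1(d) and the estimates in Lemma 3.2, and other norms would need substitutes for both. It also remains to turn the bound into an algorithm that constructs the partition in near-quadratic time, and to treat dimensions above three.
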